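# How many nonlinear features can a gradient-based error bound certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based dimension reduction approximates a function $u$ of $d$ variables by $f\circ g$, where the $m$ components of $g$ are selected in a linear space $V$ by minimizing a loss $J(g)$. We ask how large $V$ can be if it contains the affine functions and if $J(g)$ is to bound the approximation error for every $g\in V^m$. On a cube, $V$ cannot contain any nonlinear function. For the uniform law on a ball, the largest number of nonlinear basis functions is of order $d^2/m^2$ when $d$ is large and $m\le d^{1/4}$. The upper bound applies to arbitrary $C^2$ features. It follows from an asymptotically sharp bound on spaces of symmetric matrices with multiple extreme eigenvalues. The lower bound comes from explicit quadratic features, for which we prove a conditional Poincaré inequality that is uniform in the feature map, the level set and the dimension.

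## 1 Introduction

Uncertainty quantification calls a numerical model $u$ many times, so an expensive model is usually traded for a surrogate. When the random input $X\in\mathbb R^d$ has many components, one can first compress it with a feature map $g:\mathbb R^d\to\mathbb R^m$ and then regress on $g(X)$. The smallest error reachable in this way is
$$\mathcal E(g)=\min_{f:\mathbb R^m\to\mathbb R}\mathbb E\big[(u(X)-f(g(X)))^2\big].$$
Bigoni, Marzouk, Prieur and Zahm [5] select $g$ by minimizing
$$J(g)=\mathbb E\big[\|\Pi_{\ker\nabla g(X)}\nabla u(X)\|^2\big],$$
where $\Pi$ denotes an orthogonal projector. The components of $g$ range over a linear space $V$, which their algorithm initializes with the linear features and then enlarges greedily. They prove that
$$\mathcal E(g)\le\mathbb C\,J(g),\tag{1}$$
provided the laws of $X$ on the level sets of all admissible $g$ satisfy a Poincaré inequality with a common constant $\mathbb C$.

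For *linear* features, (1) is the error bound of the active subspace method, and the constant is controlled for many input laws [8, 19, 14]. For *nonlinear* features, finding a tractable space with $\mathbb C<\infty$ is left open in [5]. Verdière, Prieur and Zahm [17] use features built from diffeomorphisms. This secures connected level sets but gives up the linear structure of $V$. Nouy and Pasco [13, 15] develop quadratic surrogates for $J$, and report that no control of $\mathbb C$ is available for linear spaces of nonlinear features.

### 1.1 Contribution

We ask how far the enrichment of $V$ can go before (1) is lost. Let $K^*(d,m)$ be the largest $K$ such that some $(K+1)$-dimensional space $V$ of $C^2$ functions, containing the affine functions, satisfies (1) with a finite constant for all $u$ and all $g\in V^m$. Thus $K^*-d$ counts the nonlinear basis functions.

**Theorem 1.1.** *Let $X$ be uniform on the unit ball of $\mathbb R^d$, let $1\le m<d$, and set $n=\lfloor d/(60(m+1))\rfloor$. Then*
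$$\frac{n(n+1)}2-1\;\le\;K^*(d,m)-d\;\le\;\frac{2d^2}{m^2}+Cd^{3/2},$$
*where $C$ is an absolute constant. For $n\ge2$, the lower bound is realized by an explicit space of quadratic polynomials, for which (1) holds with $\mathbb C=1/(12(m+1))$.*

The two bounds have the same order when $d$ is large and $m\le d^{1/4}$. In that range, no choice of smooth features improves on quadratics by more than a constant factor. The shape of the domain matters: on a cube we show that $K^*=d$.

The upper bound begins with Kuiper's argument for the codimension of tight immersions [11], which gives $O(d^2)$. The factor $m^{-2}$ requires a bound on spaces of symmetric matrices in which *every* element has a multiple extreme eigenvalue. Friedland and Loewy [10] determined when a space must contain *some* such element. We have not found the former question in the literature.

For the lower bound, eigenvalue multiplicities and indices are known to govern the topology of intersections of quadrics [1] and the exactness of semidefinite relaxations [4, 18]. We show that they also govern the spectral gap of these intersections. Related results include uniform gaps for particle systems with conserved quantities [6, 7] and concentration under one Hermitian constraint [12]. Here the estimate must be uniform over all systems of constraints drawn from $V$, including nearly singular ones.

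Section 2 proves the upper bounds, with the matrix estimate deferred to Appendix A. Section 3 constructs the quadratic spaces and proves their Poincaré inequality. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Limits on the size of a feature space

### 2.1 Problem statement

**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is open, bounded and connected, and $X$ has a positive density on it. The linear space $V$ consists of restrictions to $\mathcal X$ of functions in $C^2(\mathbb R^d)$, and contains the affine functions. The models $u\in C^1(\mathcal X)$ are bounded and have bounded gradient.

We write $K=\dim V-1$, which a priori may be infinite.

**Definition 2.2.** Let $\mathbb C_m(V)\in[0,\infty]$ be the smallest constant for which (1) holds for all $u$ and all $g\in V^m$. The space $V$ is *$m$-faithful* if $J(g)=0$ implies $\mathcal E(g)=0$ for all such $u$ and $g$.

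If $\mathbb C_m(V)<\infty$, then $V$ is $m$-faithful. Our upper bounds use only this weaker property. Since components of $g$ may be zero, both notions also cover maps with fewer than $m$ components.

### 2.2 Disconnected level sets

Disconnected level sets obstruct exact recovery, as observed in [5]. We need the following version of this fact.

**Lemma 2.3.** *Let $g\in V^k$ with $k\le m$, let $U\subset\mathbb R^d$ be open, and let $z\notin\overline{g(\mathcal X\cap\partial U)}$. Suppose $g$ takes the value $z$, with a Jacobian of rank $k$, both in $\mathcal X\cap U$ and in $\mathcal X\setminus\overline U$. Then $V$ is not $m$-faithful.*

*Proof.* Let $\varphi$ be a smooth bump function, equal to $1$ near $z$, whose support avoids $\overline{g(\mathcal X\cap\partial U)}$. The function $u=\mathbf 1_U\,\varphi(g)$ vanishes near $\mathcal X\cap\partial U$. It is therefore an admissible model, and $J(g)=0$.

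By the rank condition, every set of positive Lebesgue measure close to $z$ is reached by $g(X)$ with positive probability from both sides of $\partial U$. The identity $u=f\circ g$ would thus force both $f=1$ and $f=0$ almost everywhere near $z$. ∎

### 2.3 Upper bounds

The *index* of a symmetric matrix is its number of negative eigenvalues. For a nonzero space $\mathcal W$ of symmetric matrices, let $\iota(\mathcal W)$ be the smallest nonzero index of its elements. This number is invariant under congruence. When $I\in\mathcal W$, the inequality $\iota(\mathcal W)\ge r$ means that the smallest and largest eigenvalues of every element have multiplicity at least $r$.

**Theorem 2.4.** *If $I\in\mathcal W\subset\mathrm{Sym}_N(\mathbb R)$ and $\iota(\mathcal W)\ge r$, then*
$$\dim\mathcal W\le\frac{2N^2}{r^2}+CN^{3/2}.$$

The proof is in Appendix A. The constant $2$ is sharp for every fixed $r$ divisible by $4$. To see this, take the traceless quaternionic Hermitian matrices of order $n=\lfloor N/r\rfloor$, acting on $r/4$ copies of $\mathbb H^n$. Padding with zeros and adding $\mathbb RI$ gives a space of dimension $2n^2-n$ with $\iota\ge r$.

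**Theorem 2.5.** *Under Assumption 2.1, suppose that $V$ is $m$-faithful, with $1\le m<d$.*

1. *In all cases, $K-d\le d(d-1)/2$.*
2. *If $\mathcal X$ is the interior of a convex polytope, then $K=d$.*
3. *If $\mathcal X$ has a $C^2$ boundary, then $K-d\le2d^2/m^2+Cd^{3/2}$.*

*Proof.* Place the origin at a point where $\overline{\mathcal X}$ touches an enclosing sphere. In suitable orthonormal coordinates $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, we have $t\ge c\|x\|^2$ on $\mathcal X$, with $c>0$. For a polytope, we use a vertex and obtain in addition $t\ge c\|x\|$. The space
$$V_0=\{h\in V:h(0)=0,\ \nabla h(0)=0\}$$
has dimension $K-d$.

We first show that if $h\in V$ and $h=o(t)$ as $x\to0$ in $\mathcal X$, then $h=0$. Otherwise, some $g=t+\alpha h$ takes a negative value on $\mathcal X$. On a small closed ball $\overline U$ around the origin we have $g\ge t/2>0$ within $\mathcal X$. In particular, $g\ge\eta>0$ on $\mathcal X\cap\partial U$.

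Join a point of $\mathcal X\cap U$ where $g<\eta/2$ to a point where $g<0$ by a smooth path in $\mathcal X$. Every value in $(\eta/2,\eta)$ is taken before the first visit to $\partial U$ and after the last one. By Sard's theorem, one of these values is regular for $g$ along the path. Lemma 2.3 then gives a contradiction.

For a polytope, every $h\in V_0$ is $o(t)$, which proves part 2. In general, let $Q_h$ be the quadratic Taylor term of $y\mapsto h(y,0)$. If $Q_h=0$, then $h=O(t\|x\|)+o(\|x\|^2)=o(t)$. So $h\mapsto Q_h$ is injective on $V_0$, which proves part 1.

For part 3, a linear change of $y$ puts $\mathcal X$ in the form $\{t>\|y\|^2+o(\|y\|^2)\}$ near the origin. Let $Q_h$ be nonzero and traceless. After a rotation, $Q_h=\sum_i\lambda_iy_i^2$ with $\lambda_1\le\lambda_2\le\cdots$ and $\lambda_1<0$. We claim that $\lambda_m=\lambda_1$.

If not, choose $\zeta$ with $\lambda_1<\zeta<\min(\lambda_m,0)$. Set
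$$\mathcal X_\varepsilon=\{(y,t):(\varepsilon y,\varepsilon^2t)\in\mathcal X\},\qquad g_\varepsilon=\big(t,y_2,\dots,y_{m-1},\varepsilon^{-2}h(\varepsilon y,\varepsilon^2t)\big),$$
and $z=(1,0,\dots,0,\zeta)$. As $\varepsilon\to0$, the last component of $g_\varepsilon$ tends to $Q_h$ in $C^1_{\rm loc}$.

The sets $\mathcal X_\varepsilon\cap\{t\le2\}$ are uniformly bounded, and their limit points satisfy $\|y\|^2\le t$. At such a limit point with $t=1$ and $y_1=\dots=y_{m-1}=0$, we have $Q_h\ge\min(\lambda_m,0)>\zeta$. Hence $z\notin\overline{g_\varepsilon(\mathcal X_\varepsilon\cap\{y_1=0\})}$ for small $\varepsilon$.

On the other hand, every compact subset of $\{\|y\|^2<t\}$ eventually lies in $\mathcal X_\varepsilon$. So $g_\varepsilon$ takes the value $z$ with full rank near both points $(\pm\sqrt{\zeta/\lambda_1}\,e_1,1)$. Undoing the scaling and applying Lemma 2.3 with $U=\{y_1>0\}$ gives a contradiction, which proves the claim.

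The space $\mathcal W=\mathbb RI+\{Q_h:h\in V_0,\ \operatorname{tr}Q_h=0\}$ thus satisfies $\iota(\mathcal W)\ge m$ and $\dim\mathcal W\ge K-d$. Theorem 2.4 concludes the proof. ∎

## 3 Quadratic features on the ball

From now on, $X$ is uniform on the unit ball. Given a nonzero space $W$ of traceless symmetric $d\times d$ matrices, let
$$V_W=\{x\mapsto x^TAx+b^Tx+c:\ A\in W,\ b\in\mathbb R^d,\ c\in\mathbb R\}.$$
Let $r(W)$ be the least multiplicity of the smallest eigenvalue among nonzero elements of $W$. Up to constant factors, this integer determines both the admissible intermediate dimensions and the constant in (1).

**Theorem 3.1.** *Let $r=r(W)$. If $m\ge r$, then $V_W$ is not $m$-faithful. If $60(m+1)\le r$, then*
$$\frac1r\le\mathbb C_m(V_W)\le\frac5r.$$
*In the latter case, let $g\in V_W^m$ have a Jacobian of rank $m$ almost everywhere. For almost every $z$, the law of $X$ given $g(X)=z$ satisfies the Poincaré inequality with constant $5/r$, for all test functions in $C^1(\mathbb R^d)$.*

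**Example 3.2 (Inner products of blocks).** Select $n=\lfloor d/r\rfloor\ge2$ disjoint blocks $x^1,\dots,x^n\in\mathbb R^r$ of coordinates, and consider the features
$$\sum_{i,j=1}^na_{ij}\langle x^i,x^j\rangle+b^Tx+c,\qquad a_{ij}=a_{ji},\quad\sum_ia_{ii}=0.$$
Here $r(W)=r$ and $K-d=n(n+1)/2-1$. Taking $r=60(m+1)$ and using Theorem 2.5 gives Theorem 1.1. When $d=nr$ and Theorem 3.1 applies, the constant lies between $n/d$ and $5n/d$. For comparison, it is of order $1/d$ for linear features.

For a smooth map $G$ with a nonempty compact regular level set, the *conditional measure* on that set is the probability measure proportional to $\det(\nabla G\nabla G^T)^{-1/2}\,d\mathrm{vol}$. It is the measure that appears when Lebesgue measure is disintegrated by the coarea formula. It is preserved by invertible affine changes of the source and the target.

We prove a Poincaré inequality for this measure first when $G$ is homogeneous quadratic, and then with linear terms.

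### 3.1 Homogeneous constraints

**Proposition 3.3.** *Let $A_1,\dots,A_k$ be a basis of $\mathcal W\subset\mathrm{Sym}_N(\mathbb R)$, where $I\in\mathcal W$ and $\iota(\mathcal W)\ge r\ge56k$. Let $\Sigma$ be a nonempty regular level set of $x\mapsto(x^TA_ax)_{a\le k}$, and let $\varrho$ be the value of $\|x\|$ on $\Sigma$. The conditional measure $\nu$ on $\Sigma$ has Poincaré constant at most $2\varrho^2/r$.*

The curvature of $\Sigma$ is not uniformly bounded, because $\Sigma$ may be arbitrarily close to a singular level set. We absorb the negative part of the curvature with a Hardy inequality.

*Proof.* **Step 1: normalization.** This step is in the spirit of [3]. Fix $x_0\in\Sigma$. Regularity gives $Ax_0\ne0$ for every nonzero $A\in\mathcal W$. Hence $x_0^TPx_0\ge\delta\operatorname{tr}P$ for all positive semidefinite $P\in\mathcal W$, with some $\delta>0$.

The function $x_0^TPx_0-\log\det P$ therefore has a minimizer $P$ among the positive definite elements of $\mathcal W$. It satisfies $x_0^TAx_0=\operatorname{tr}(P^{-1}A)$ for all $A\in\mathcal W$. Replace $x$ by $P^{1/2}x$ and $\mathcal W$ by $P^{-1/2}\mathcal WP^{-1/2}$. We still have $I\in\mathcal W$ and $\iota(\mathcal W)\ge r$, and now
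$$\Sigma=\{x:x^TAx=\operatorname{tr}A\ \text{ for all }A\in\mathcal W\}.\tag{2}$$
The multiplicity of the extreme eigenvalues relates the spectral and Frobenius norms:
$$\|A\|_{\rm sp}^2\le\|A\|_F^2/r\qquad(A\in\mathcal W).\tag{3}$$
The new space contains $P^{-1}$, whose trace is $\varrho^2$. Thus $\|P^{-1}\|_{\rm sp}\le\varrho^2/r$, and the map back to the original coordinates is $\varrho/\sqrt r$-Lipschitz. It suffices to prove a spectral gap of $1/2$ for (2).

**Step 2: connectedness.** We use a standard Morse argument; compare [1]. Let $B_1,\dots,B_{k-1}$ be a basis of the traceless part of $\mathcal W$. On the sphere of radius $\sqrt N$, the function $F=\frac12\sum_a(x^TB_ax)^2$ has zero set $\Sigma$.

At a critical point with $F>0$, the matrix $B=\sum_a(x^TB_ax)B_a$ satisfies $Bx=\lambda x$ with $\lambda=2F/N>0$. For $\xi\perp\mathcal Wx$, the spherical Hessian of $F$ equals $2\xi^T(B-\lambda I)\xi$. Since $B$ is nonzero and traceless, its index is at least $r$. The Hessian thus has index at least $r-k\ge2$.

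For small $\delta>0$, regularity shows that $\{F\le\delta\}$ is the product of $\Sigma$ and a ball, with no critical point on its boundary. A $C^2$-small perturbation makes $F$ a Morse function outside this set, still with all indices at least $2$. Up to homotopy, the sphere is therefore obtained from $\Sigma$ by attaching cells of dimension at least $2$. Such cells cannot join components, so $\Sigma$ is connected.

**Step 3: curvature.** Set $\epsilon=k/r\le1/56$ and
$$\tau(x)=\max_{A\in\mathcal W\setminus\{0\}}\frac{\|A\|_F^2}{\|Ax\|^2},\qquad\psi(x)=\frac12\log\det\big(\langle A_ax,A_bx\rangle\big)_{a,b}.$$
Then $d\nu\propto e^{-\psi}d\mathrm{vol}$, and a change of basis only adds a constant to $\psi$.

Fix $x\in\Sigma$, and choose the basis so that the normal vectors $n_a=A_ax$ are orthonormal. With $\kappa^2=\tau(x)/r$, inequality (3) gives $\|\sum_a\theta_aA_a\|_{\rm sp}\le\kappa\|\theta\|$.

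The second fundamental form of $\Sigma$ is $\mathrm{II}(\xi,\eta)=-\sum_a(\xi^TA_a\eta)n_a$. The vector $x$ is normal, and $\operatorname{tr}A_a=\langle x,n_a\rangle$ by (2). The trace of $\mathrm{II}$ is therefore
$$H=-x+w,\qquad w=\sum_{a,b}(n_b^TA_an_b)n_a,\qquad\|w\|\le k\kappa.$$
Let $\xi$ be a unit tangent vector. Then $\|\mathrm{II}(\xi,\xi)\|\le\kappa$ and $\langle-x,\mathrm{II}(\xi,\xi)\rangle=1$. Put $R_{ab}=\langle A_a\xi,n_b\rangle$ and $D_{ab}=\langle A_a\xi,A_b\xi\rangle$, so that $\|R\|_F^2\le\operatorname{tr}D\le k\kappa^2$. The Gauss equation reads
$$\mathrm{Ric}(\xi,\xi)=1+\langle w,\mathrm{II}(\xi,\xi)\rangle-\operatorname{tr}D+\|R\|_F^2.$$
At $x+t\xi$, the Gram matrix defining $\psi$ is $I+t(R+R^T)+t^2D$. Hence $\nabla\psi=\sum_aA_an_a$, which has norm at most $k\kappa$, and
$$\mathrm{Hess}_\Sigma\psi(\xi,\xi)=\operatorname{tr}D-\tfrac12\|R+R^T\|_F^2+\langle\nabla\psi,\mathrm{II}(\xi,\xi)\rangle.$$
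Adding the last two identities gives
$$(\mathrm{Ric}+\mathrm{Hess}_\Sigma\psi)(\xi,\xi)\ge1-3k\kappa^2=1-3\epsilon\tau.\tag{4}$$

**Step 4: a Hardy inequality.** Let $\mathsf L=\Delta_\Sigma-\langle\nabla_\Sigma\psi,\nabla_\Sigma\,\cdot\,\rangle$, which is symmetric in $L^2(\nu)$. For $A\in\mathcal W$ with $\|A\|_F=1$, put $q=\|Ax\|^2$. We have $1/q\le\tau$ and $\|\nabla q\|\le2\sqrt{q/r}$. By (3), the trace of $A^2$ on the tangent space is at least $1-\epsilon$. Therefore
$$\mathsf Lq\ge2(1-\epsilon)+\langle H-\nabla_\Sigma\psi,\nabla q\rangle\ge2-2\epsilon-2q-4\epsilon\sqrt{\tau q}.$$
It follows that
$$-\mathsf L(q^{-k})=kq^{-k}\Big(\frac{\mathsf Lq}q-(k+1)\frac{\|\nabla_\Sigma q\|^2}{q^2}\Big)\ge kq^{-k}\Big(\frac2q-2-14\epsilon\tau\Big).\tag{5}$$

We average this inequality over the Frobenius unit sphere of $\mathcal W$. Let $\Psi=\int q^{-k}\,dA$. In orthonormal coordinates $\theta$ on $\mathcal W$, write $q=\theta^T\Gamma\theta$, where $\lambda_{\min}(\Gamma)=1/\tau$.

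The substitution $\theta=\Gamma^{-1/2}\omega/\|\Gamma^{-1/2}\omega\|$ turns $q^{-k/2}d\theta$ into a multiple of the uniform measure on $S^{k-1}$. It turns $1/q$ into $Y=\omega^T\Gamma^{-1}\omega$, and $Y\ge\tau\omega_1^2$ for a suitable first axis. Jensen's inequality and the identity $\mathbb E|\omega_1|^k=2^{1-k}$ give
$$\frac1\Psi\int q^{-k-1}dA=\frac{\mathbb EY^{k/2+1}}{\mathbb EY^{k/2}}\ge(\mathbb EY^{k/2})^{2/k}\ge\frac\tau4.$$
Since $14\epsilon\le1/4$, averaging (5) yields $-\mathsf L\Psi/\Psi\ge k(\tau/4-2)$.

For Lipschitz $\phi$, integration by parts and completion of the square give $\int(-\mathsf L\Psi/\Psi)\phi^2d\nu\le\int\|\nabla_\Sigma\phi\|^2d\nu$. Thus
$$\int\tau\phi^2d\nu\le8\int\phi^2d\nu+4\int\|\nabla_\Sigma\phi\|^2d\nu.\tag{6}$$

**Step 5: the spectral gap.** Let $-\mathsf Lv=\lambda v$ with $v$ nonconstant, and put $\phi=\|\nabla_\Sigma v\|$. The integrated Bochner formula [2] states that
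$$\lambda\int\phi^2d\nu=\int\Big(\|\mathrm{Hess}_\Sigma v\|_F^2+(\mathrm{Ric}+\mathrm{Hess}_\Sigma\psi)(\nabla_\Sigma v,\nabla_\Sigma v)\Big)d\nu.$$
Using $\|\nabla_\Sigma\phi\|\le\|\mathrm{Hess}_\Sigma v\|_F$ together with (4) and (6), we obtain
$$\lambda\int\phi^2d\nu\ge(1-12\epsilon)\int\|\nabla_\Sigma\phi\|^2d\nu+(1-24\epsilon)\int\phi^2d\nu.$$
Hence $\lambda\ge1/2$. As $\Sigma$ is compact and connected, this is the required gap. ∎

### 3.2 Adding linear terms

We remove the linear terms by drawing two independent points and conditioning on their midpoint. This is the change of variables used for binary collisions in kinetic theory; see for instance [7].

**Proposition 3.4.** *Let $G:\mathbb R^N\to\mathbb R^k$ have components $G_a(x)=x^TA_ax+b_a^Tx+c_a$, with $G_1(x)=\|x\|^2$. Suppose the $A_a$ lie in a space $\mathcal W$ with $\iota(\mathcal W)\ge r\ge60k$. On every nonempty regular level set $\mathcal M=G^{-1}(z)$ with $z_1=1$, the conditional measure has Poincaré constant at most $4/(r-k)$.*

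*Proof.* Restriction to a subspace of codimension $j<r$ is injective on $\mathcal W$ and lowers $\iota$ by at most $j$. Recombine the components of $G$ so that some have linearly independent quadratic parts, including $I$, and the others are affine. Then restrict to the affine subspace defined by the latter. This lowers $r$ and $k$ by the same amount. We may therefore assume that the $A_a$ are linearly independent.

Let $x,x'$ be independent draws from the conditional measure, and write $x=s+y$ and $x'=s-y$. Then $\|y\|\le1$. With $Q(y)=(y^TA_ay)_a$, the constraints $G(x)=G(x')=z$ become
$$\nabla G(s)\,y=0,\qquad Q(y)=z-G(s).\tag{7}$$

We check that (7) is almost surely a regular system in $y$. Its Jacobian in $y$ has rank $2k$ exactly when the normal spaces of $\mathcal M$ at $x$ and $x'$ intersect trivially. This is also the condition for the map $(x,x')\mapsto s$ on $\mathcal M\times\mathcal M$ to be a submersion.

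Fix $x'$. For each unit vector $\theta\in\mathbb R^k$, the matrix $\sum_a\theta_aA_a$ has rank at least $r$. So the points $x\in\mathbb R^N$ for which $\sum_a\theta_a\nabla G_a(x)$ is normal to $\mathcal M$ at $x'$ form an affine set of dimension at most $N-r+k$. The union of these sets over $\theta$ is semialgebraic, of dimension at most $N-r+2k-1<\dim\mathcal M$. It is therefore negligible in $\mathcal M$.

The midpoint map is thus a submersion almost everywhere, so $s$ has a density. By Sard's theorem, $s$ is almost surely a regular value of this map.

By the coarea formula, the law of $y$ given $s$ is the conditional measure on a regular level set of $Q$ restricted to $\ker\nabla G(s)$. The restricted forms span a space that contains the identity and has $\iota\ge r-k\ge56k$. By Proposition 3.3, this law has Poincaré constant at most $2/(r-k)$. It is also invariant under $y\mapsto-y$. Hence, for $h\in C^1(\mathcal M)$,
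$$\operatorname{Var}h(x)=\tfrac12\mathbb E\big[(h(s+y)-h(s-y))^2\big]\le2\,\mathbb E\big[\operatorname{Var}(h(s+y)\mid s)\big].\tag{8}$$
For fixed $s$, the point $s+y$ moves on a submanifold of $\mathcal M$. The right-hand side is therefore at most $\frac4{r-k}\mathbb E\|\nabla_{\mathcal M}h(x)\|^2$. ∎

### 3.3 From the sphere to the ball

*Proof of Theorem 3.1.* Choose $A\in W$ whose smallest eigenvalue $\lambda_1<0$ has multiplicity exactly $r$. Rotate so that $A$ is diagonal with nondecreasing entries. If $m\ge r$, apply Lemma 2.3 with
$$g=(x^TAx,x_2,\dots,x_r),\qquad U=\{x_1>0\},\qquad z=(\zeta,0,\dots,0),$$
where $\lambda_1<\zeta<\min(\lambda_{r+1},0)$. This proves the first assertion.

For the lower bound on $\mathbb C_m$, take $g=x^TAx$ and $u_i=x_i\varphi(g)$ for $i\le r$. Given $\eta>0$, let $\varphi$ be a bump function at $\lambda_1$ so narrow that $\sum_{i\le r}x_i^2\ge1-\eta$ at every point of the ball where $\varphi(g)\neq0$. By symmetry, $\mathbb E[u_i(X)\mid g(X)]=0$. The $r$ errors thus sum to at least $(1-\eta)\mathbb E[\varphi(g(X))^2]$, while each loss is at most $\mathbb E[\varphi(g(X))^2]$. Hence $\mathbb C_m(V_W)\ge1/r$.

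For the upper bound, we may discard components of $g$ until the remaining gradients are almost everywhere independent and have the same span. This preserves $J(g)$ and does not decrease $\mathcal E(g)$.

The vector $X$ has the law of the first $d$ coordinates of a uniform point $\tilde X$ on the unit sphere of $\mathbb R^{d+2}$. The quadratic parts of $G(\tilde x)=(\|\tilde x\|^2,g(x))$ lie in $\mathcal W=(W\oplus0)+\mathbb RI_{d+2}$. Every nonzero element of $W$ has a negative smallest eigenvalue, so $\iota(\mathcal W)=r$.

For almost every $z$, the law of $\tilde X$ given $g(X)=z$ is the conditional measure on a regular level set $\mathcal M$ of $G$. By Proposition 3.4, its Poincaré constant is at most $4/(r-m-1)\le5/r$.

Projection onto the first $d$ coordinates maps tangent vectors of $\mathcal M$ into $\ker\nabla g(x)$ without increasing their length. Hence $\|\nabla_{\mathcal M}u\|\le\|\Pi_{\ker\nabla g}\nabla u\|$ for $u\in C^1(\mathbb R^d)$. This proves the conditional inequality, and averaging over $z$ gives (1). For a general admissible $u$, apply (1) to $x\mapsto u(\alpha x)$ and let $\alpha\uparrow1$. ∎

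### 3.4 A single feature

The factor $60$ is not optimized. For $m=1$, quaternions allow $r=4$. This gives about $d^2/8$ nonlinear basis functions, against the upper bound $d(d-1)/2$.

**Proposition 3.5.** *Let $d=4n+2$, and let $W$ consist of the traceless quaternionic Hermitian matrices acting on the first $4n$ coordinates. Then $K-d=2n^2-n-1$ and $\mathbb C_1(V_W)\le2$.*

*Proof.* Lift to the unit sphere of $\mathbb R^{d+2}=\mathbb H^{n+1}$ as above, and consider (7) with $k=2$. Both $Q$ and Lebesgue measure are invariant under $y\mapsto y\omega$ for unit quaternions $\omega$. The orbit of $y$ is a round $3$-sphere of radius $\|y\|\le1$.

Suppose that $\nabla G(s)$ almost surely has rank $2$ on $y\mathbb H$. Given $s$ and the orbit, $y$ is then uniform on the great circle cut out by $\nabla G(s)y=0$. This law is symmetric and has Poincaré constant $\|y\|^2\le1$. Conditioning also on the orbit in (8) gives the constant $2$.

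To remove the rank hypothesis, fix the quadratic part of $g$ and let its linear part $b$ range over $\mathbb R^{d+2}$. Consider the manifold of triples $(x,x',b)$ with $x\ne x'$ on the sphere and $g(x)=g(x')$. For almost every $(x,x')$, the form $\langle s,\cdot\rangle$ is nonzero on $y\operatorname{Im}\mathbb H$, because $y^*s=\frac12\operatorname{Im}(x^*x')$. The constraint on $b$ fixes only $\langle b,y\rangle$, so the restriction of $\langle b,\cdot\rangle$ to $y\operatorname{Im}\mathbb H$ is arbitrary.

The rank is therefore $2$ for almost every triple. By the coarea formula, the hypothesis holds for almost every $b$ and almost every level. Regular level sets and their measures depend smoothly on these parameters, so the inequality extends to all regular level sets. We return to the ball as in Section 3.3. ∎

## 4 Conclusion

A uniform error bound for the gradient loss is compatible with a large linear space of nonlinear features, but only on suitable domains. A cube admits no nonlinear feature. A ball admits a number of order $d^2/m^2$ when $m\le d^{1/4}$, and quadratic features reach this order. The spaces of Example 3.2 have an explicit basis, so the fixed-space algorithms of [5, 13] apply to them.

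The negative results concern guarantees that hold over the whole space. They do not prevent a particular minimizer of $J$ from giving a good surrogate for a particular model. We have not determined the order of $K^*-d$ for $m$ much larger than $d^{1/4}$, the exact multiplicity threshold in Theorem 3.1, or the answer for inputs with unbounded support.

## Appendix A. Proof of Theorem 2.4

We use two classical results.

- **Radon–Hurwitz** [16]. A linear space of real $\mu\times\mu$ matrices, each a multiple of an orthogonal matrix, has dimension at most $2\log_2\mu+2$.
- **Erdős** [9]. Every graph with $\ell$ vertices and at least $C\ell^{3/2}$ edges contains the graph $\mathsf H$ formed by a hexagon and a seventh vertex joined to three alternate vertices of the hexagon.

A matrix is called *scalar* if it is a multiple of the identity.

**Lemma A.1.** *Let $U_1,\dots,U_\ell$ be subspaces of $\mathbb R^{n\times\mu}$. Suppose that no block matrix*
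$$M=(t_j\delta_{jk}I_\mu-B_j^TB_k)_{j,k\le\ell},\qquad t_j\in\mathbb R,\ B_j\in U_j,$$
*has index in $\{1,\dots,\mu-1\}$. Then*
$$\sum_j\dim U_j\le\frac{4\ell n}\mu+n+Cn\sqrt{\ell/\mu}+C\ell\sqrt n.$$

*Proof.* Put $\rho=2\log_2\mu+2\le C\sqrt\mu$, $e_j=\dim U_j$ and $E=\sum_je_j$. Order the spaces so that $e_1\ge e_2\ge\cdots$.

**Step 1: identities.** Whenever $M$ is positive definite outside block $j$, its Schur complement on block $j$ is scalar. Otherwise, adjusting $t_j$ would produce a forbidden index. Taking only $B_j$ nonzero shows that $B^TB=|B|^2I_\mu$ for $B\in U_j$, where $|B|^2=\|B\|_F^2/\mu$.

The diagonal blocks of $M$ are thus arbitrary scalars $\sigma_j$. Write $h_{jk}=B_j^TB_k$ for $j\ne k$. For large $\sigma_k$, the Schur complement on block $j$ is
$$\sigma_jI-\sum\frac{h_{jk_1}h_{k_1k_2}\cdots h_{k_pj}}{\sigma_{k_1}\cdots\sigma_{k_p}},$$
where the sum runs over closed walks that visit $j$ only at their ends. Every coefficient of this power series in the $1/\sigma_k$ is scalar. This has two consequences.

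(a) Each $h_{jk}$ is a multiple of an orthogonal matrix. By Radon–Hurwitz, $\dim(B'^TU_j)\le\rho$ for every $B'\in U_k$ with $k\ne j$.

(b) If $h_{jk}$ vanishes outside the edges of a cycle, then the product of the $h_{jk}$ around that cycle has scalar symmetric part.

**Step 2: light and heavy pairs.** Call a pair $j<k$ *light* if there are subspaces $U\subset U_j$ and $U'\subset U_k$, each of codimension at most $48\rho$, such that $\dim(B'^TU)\le4$ for all $B'\in U'$. Call it *heavy* otherwise. We claim that the graph of heavy pairs does not contain $\mathsf H$.

Suppose it does, and treat the nine edges $j<k$ of $\mathsf H$ in turn. For each edge, choose one matrix $B'\in U_k$ and five matrices $B\in U_j$ for which the products $B'^TB$ are linearly independent. Require the range of each new matrix to be orthogonal to the ranges of all matrices chosen for earlier edges at other vertices. At most $48$ matrices were chosen earlier. By (a), these requirements have codimension at most $48\rho$, so heaviness makes the choice possible.

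Let each $B_j$ be a linear combination of the matrices chosen at vertex $j$. The nine edge matrices $h_{jk}$ can then be prescribed independently, each in a five-dimensional space, while all other $h_{jk}$ vanish.

The three spokes and three alternate edges of the hexagon form a spanning tree. Fix orthogonal matrices on these six edges. After an orthogonal change of basis in each block, they all equal $I$. Let $a,b,c$ be the matrices on the remaining edges, oriented around the hexagon. Apply (b) to each of the seven cycles of $\mathsf H$, setting the edges outside that cycle to zero. We find that
$$a,\quad b,\quad c,\quad ab,\quad bc,\quad ca,\quad abc$$
all have scalar symmetric part.

Choose nonzero $a$, then $b$, then $c$, so that all seven matrices are traceless. This imposes one, two and four linear conditions respectively, so it is possible. All seven matrices are then skew-symmetric. In particular $a,b,c$ anticommute, which gives $(abc)^T=-cba=abc$. So $abc=0$, although $a,b,c$ are invertible by (a). This proves the claim.

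By Erdős's theorem, every subgraph of the heavy graph has a vertex of degree at most $C\sqrt\ell$. Removing such vertices one at a time gives
$$\sum_{\text{heavy }j<k}\min(e_j,e_k)\le C\sqrt\ell\,E.\tag{9}$$

**Step 3: a second moment.** Let $P_j=\sum_BBB^T$, summed over a $|\cdot|$-orthonormal basis of $U_j$. Then $\operatorname{tr}P_j=\mu e_j$. For each unit vector $v\in\mathbb R^\mu$, the vectors $Bv$ are orthonormal. Summing over an orthonormal basis of such $v$ gives $\|P_j\|_{\rm sp}\le\mu$, and hence $\operatorname{tr}P_j^2\le\mu^2e_j$.

For $j\ne k$, we have $\operatorname{tr}(P_jP_k)=\sum_{B,B'}\|B'^TB\|_F^2$. When $|B'|=1$, the map $B\mapsto B'^TB$ satisfies $\|B'^TB\|_F^2\le\mu|B|^2$. Its squared Hilbert–Schmidt norm on any subspace is thus at most $\mu$ times its rank there. By (a),
$$\operatorname{tr}(P_jP_k)\le\rho\mu\min(e_j,e_k).$$
For a light pair $j<k$, use bases adapted to $U$ and $U'$. Each of the at most $96\rho$ basis elements outside these subspaces contributes at most $\rho\mu$. Therefore
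$$\operatorname{tr}(P_jP_k)\le4\mu e_k+96\rho^2\mu\le2\mu(e_j+e_k)+96\rho^2\mu.$$
Combining these bounds with (9) and the Cauchy–Schwarz inequality gives
$$\frac{\mu^2E^2}n\le\operatorname{tr}\Big(\sum_jP_j\Big)^2\le\big(\mu^2+4\mu\ell+C\rho\mu\sqrt\ell\big)E+C\rho^2\mu\ell^2.$$
Solving this quadratic inequality for $E$ and using $\rho\le C\sqrt\mu$ proves the lemma. ∎

*Proof of Theorem 2.4.* **Step 1: a flag.** We build orthogonal subspaces $F_1,F_2,\dots$ of $\mathbb R^N$. Let $\mathcal W_j$ consist of the elements of $\mathcal W$ that annihilate $F_1\oplus\dots\oplus F_j$. We also build positive semidefinite matrices $S_j\in\mathcal W_j$ having exactly this sum as kernel, starting from $S_0=I$.

If $S_{j-1}\neq0$, set $m_j=\iota(\mathcal W_{j-1})$ and choose $A\in\mathcal W_{j-1}$ of index $m_j$. Let $S_j=A+tS_{j-1}$, with the least $t>0$ that makes this matrix positive semidefinite. Let $F_j$ be the part of $\ker S_j$ orthogonal to $\ker S_{j-1}$.

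The form $A$ is negative definite on $F_j$, so $\dim F_j\le m_j$. For small $\varepsilon>0$, the matrix $S_j-\varepsilon S_{j-1}$ has index $\dim F_j>0$, so equality holds. The process ends with $\mathbb R^N=\bigoplus_jF_j$ and $r\le m_1\le m_2\le\cdots$. Choose a basis of each $F_j$ in which the $(j,j)$ block of $S_{j-1}$ is the identity.

**Step 2: separating the blocks.** Order the block positions $(i,j)$, $i\le j$, lexicographically. The *leading part* of a symmetric matrix keeps only its first nonzero block and the transpose of that block. Let $\mathcal W'$ be the span of the leading parts of the elements of $\mathcal W$.

By Gaussian elimination, $\dim\mathcal W'=\dim\mathcal W$. The blocks of an element of $\mathcal W'$ range independently over subspaces $V_{ij}=V_{ji}^T$. Each $V_{jj}$ contains the identity, which is the leading part of $S_{j-1}$.

We claim that no element of $\mathcal W'$ supported on $F_{\ge j}=F_j\oplus F_{j+1}\oplus\cdots$ has index in $\{1,\dots,m_j-1\}$. Congruence by $D_T=\operatorname{diag}(T^{2^{-i}}I_{m_i})$ multiplies block $(i,k)$ by $T^{2^{-i}+2^{-k}}$. These exponents decrease strictly in the lexicographic order. Moreover, a leading part supported on $F_{\ge j}$ comes from $\mathcal W_{j-1}$. So every element in question is a limit, as $T\to\infty$, of elements of $D_T\mathcal W_{j-1}D_T$.

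If such an element had a forbidden index, adding a small positive multiple of the identity of $F_{\ge j}$ would make it nondegenerate on $F_{\ge j}$ with the same index. Nearby matrices supported on $F_{\ge j}$ would share this index, contradicting the definition of $m_j$. This proves the claim. In particular, $V_{jj}=\mathbb RI$.

**Step 3: counting.** For each size $\mu$ that occurs, let $s_\mu$ be the number of blocks of that size, and set
$$T_\mu=\sum_{j:\,m_j=\mu}\ \sum_{i>j}\dim V_{ij}.$$
For every integer $\mu$, let $N_\mu=\sum_{j:\,m_j\ge\mu}m_j$.

Form a random set $\mathcal S$ by selecting each block of size $\mu$ independently with probability $1/2$. For $j\in\mathcal S$, let $U_j=\bigoplus_iV_{ij}$, where $i$ runs over the blocks outside $\mathcal S$ with $m_i\ge\mu$. Each pair counted in $T_\mu$ contributes with probability $1/2$, so $\mathbb E\sum_{j\in\mathcal S}\dim U_j=T_\mu/2$.

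These spaces satisfy the hypothesis of Lemma A.1 with $\ell=|\mathcal S|$ and $n=N_\mu-\mu\ell$. Indeed, the matrix $M$ of the lemma is the Schur complement of $I_n$ in
$$\begin{pmatrix}\operatorname{diag}(t_jI_\mu)&B^T\\B&I_n\end{pmatrix},\qquad B=[B_j]_{j\in\mathcal S},$$
and Step 2 applies to this matrix.

By concavity, $\mathbb E[\ell n]\le\frac{s_\mu}2\big(N_\mu-\frac{\mu s_\mu}2\big)$. Since $N_{\mu+1}=N_\mu-\mu s_\mu$, the lemma gives
$$T_\mu\le\frac2{\mu^2}\big(N_\mu^2-N_{\mu+1}^2\big)+2N+CN\sqrt{s_\mu/\mu}+Cs_\mu\sqrt N.$$
Every size is at least $r$, so the first terms sum to at most $2N^2/r^2$.

For the other terms, we use $\sum_\mu\mu s_\mu=N$. It implies that at most $\sqrt{2N}$ sizes occur and that $\sum_\mu s_\mu\le N$. By Cauchy–Schwarz, it also gives $\sum_\mu\sqrt{s_\mu/\mu}\le\sqrt N\,(\sum_\mu\mu^{-2})^{1/2}$. We conclude that
$$\dim\mathcal W=\sum_\mu(s_\mu+T_\mu)\le\frac{2N^2}{r^2}+CN^{3/2}.\qquad∎$$
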